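# How fast transmission delays can damp harmonic agreement in LTI multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arbitrarily small transmission delays prevent diffusively coupled harmonic oscillators from agreeing on their nominal trajectory. We determine how fast such delays can extinguish the oscillation. Consider at most $\nu$ oscillators of frequency $\omega$ with full-state coupling, nonnegative weights, weighted degrees at most $d$ and constant delays at most $\tau$. On a fixed strongly connected graph the damping rate is $O(\tau^2)$. We prove that the worst rate over reversible networks, that is, undirected graphs with local gains, is $(c_\nu+o(1))\,\omega d\tau/(1+d\tau)$ as $\tau\to0$ with $\nu$ fixed, uniformly in $d$. The constant $c_\nu=\frac1\pi\ln\nu+O(1)$ is given exactly for every $\nu$, and is approached by explicit networks with a uniform delay. For directed networks the corresponding constant has order $\nu$. We also obtain a non-asymptotic logarithmic bound for reversible networks with symmetric delays and $d\tau\le1/10$. Finally, for any prescribed rate, every sufficiently small uniform delay produces at least that rate on some large unweighted undirected graph.

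**Index Terms.** Synchronization, delay systems, network analysis and control, amplitude death.

## I. Introduction

A standard way to make linear agents agree on a periodic trajectory is to equip them with identical oscillators coupled through a graph Laplacian [1], [2]. The exchanged states inevitably arrive late. For a constant trajectory this is harmless, since consensus of integrators tolerates transmission delays [3], [4]. Barkai and Morărescu [5] showed that sinusoids behave differently. A pole can contribute to an agreement trajectory only if the dynamic Laplacian has equal row sums at that pole [5, Thm. III.1], and a uniform delay that is not a multiple of the period rules out the nominal sinusoid [5, Cor. IV.5].

That criterion does not distinguish an oscillation that fades over a million periods from one that fades over a few. It also does not locate the pole when the row sums differ. This suggests a quantitative question: *how fast can a small transmission delay damp the oscillation, and which networks are the worst?*

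Three lines of work are close to this question. First, delays are known to slow down the collective motion of a network; see [4] and the recent work [6]. Second, the literature on amplitude death studies damping by frequency mismatch [7], [8] and by delay [9]–[11]. These works treat pairs, complete graphs or degree-homogeneous networks. Third, Kahan [12] discovered that a perturbation can move the eigenvalues of an $n\times n$ Hermitian matrix by order $\ln n$ times its norm, and Pokrzywa [13] found a sharp constant for skew-Hermitian perturbations. Those bounds impose no graph structure and do not cover directed coupling. We are not aware of an earlier determination of the worst damping over all weighted graphs.

In this paper we answer the question in the small-delay limit. Let $d$ bound the weighted degrees, let $\tau$ bound the delays, and put $\delta=\omega d\tau/(1+d\tau)$. For reversible networks of at most $\nu$ agents, we prove that the worst rate is $(c_\nu+o(1))\delta$ as $\tau\to0$, where

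$$
c_\nu=\max_{\substack{n+k\le\nu\\ n\ge1,\ 0\le 2k\le n}}\phi(n,k),\qquad 
\phi(n,k)=\frac1n\sum_{m=1}^{k}\cot\frac{(2m-1)\pi}{2n}. \tag{1}
$$

In particular, with unrestricted gains and $\nu\ge3$, the worst rate does not vanish with the delay. The constant grows like $\frac1\pi\ln\nu$, whereas for directed networks it grows linearly in $\nu$. The logarithmic order persists for symmetric weights when $d\tau\to0$. On unweighted undirected graphs of unrestricted size, the worst rate tends to infinity as $\tau\to0$. Along the way we find the reversible coupling that best damps delay-free oscillators with any given frequencies.

Section II reduces small delays to frequency mismatch, uniformly in the weights. Section III treats the resulting extremal problems, and Section IV derives the worst-case rates. Examples and concluding remarks follow in Sections V and VI. The Appendix collects the classical matrix results that we use.

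### A. Notations and preliminaries

The imaginary unit is $\mathrm j$, the all-ones vector is $\mathbb 1$, the conjugate transpose of $M$ is $M'$, and $\|M\|$ is the spectral norm. We write

$$g(M)=\min\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}M\}.$$

The *Laplacian* with weights $a_{il}$, $i\ne l$, has off-diagonal entries $-a_{il}$ and zero row sums. Weights are nonnegative unless stated otherwise, and there are no self-loops. The weights are *symmetric* if $a_{il}=a_{li}$, and *reversible* if $\rho_ia_{il}=\rho_la_{li}$ for some positive numbers $\rho_i$. Reversible weights describe an undirected graph on which agent $i$ applies the gain $1/\rho_i$. The similarity by $\operatorname{diag}\{\sqrt{\rho_i}\}$, called *symmetrization*, makes such a Laplacian symmetric and positive semidefinite.

For $u_1\ge\dots\ge u_n$ we put

$$
\vartheta_m=\frac{(2m-1)\pi}{2n},\qquad t_m=\cot\vartheta_m,\qquad \Phi(u)=\frac1n\sum_{m=1}^n u_mt_m .
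$$

Note that $t_{n+1-m}=-t_m$. From $\cot x\le1/x$, and from comparison with $\int_{\pi/2n}^{\pi/2}\cot x\,dx$, we get

$$
\phi(n,k)\le\frac{2+\ln n}{\pi}\quad(2k\le n),\qquad \phi(n,n/2)\ge\frac1\pi\ln\frac{2n}{\pi}\quad(n\text{ even}). \tag{2}
$$

Taking $n=2\lfloor\nu/3\rfloor$ shows that $c_\nu=\frac1\pi\ln\nu+O(1)$.

## II. Damping in delayed and detuned networks

Fix $\omega>0$ and consider the agents

$$
\dot x_i(t)=\begin{bmatrix}0&\omega\\-\omega&0\end{bmatrix}x_i(t)+\sum_{l\ne i}a_{il}\bigl(x_l(t-\tau_{il})-x_i(t)\bigr). \tag{3}
$$

This is the transmission-delay model of [5], with weights allowed. Let $d_i=\sum_la_{il}$ and $D=\operatorname{diag}\{d_i\}$, and let $L$ be the static Laplacian. The poles of (3) are the zeros of

$$\chi(s)=\det\bigl((s-\mathrm j\omega)I+D-[a_{il}e^{-s\tau_{il}}]\bigr)$$

and their conjugates.

**Definition II.1 (Damping rates).** The *damping rate* of (3) is $\gamma=-\max\{\operatorname{Re}s:\chi(s)=0\}$. For $d\in(0,\infty]$ and $\tau>0$, let $\Gamma^{\rm dir}_\nu(d,\tau)$ be the supremum of $\gamma$ over all networks with between $2$ and $\nu$ agents, $d_i\le d$ and $0\le\tau_{il}\le\tau$. Restricting the weights to be reversible or symmetric defines $\Gamma^{\rm rev}_\nu$ and $\Gamma^{\rm sym}_\nu$. The delays need not be symmetric.

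Thus $\gamma$ is the decay rate of the *slowest* mode. It is nonnegative by Gershgorin's theorem. Unless stated otherwise, "$\tau\to0$" refers to an arbitrary sequence of pairs $(d,\tau)$ with $\tau\to0$ and with $\omega,\nu$ fixed. Such limits are therefore uniform in $d$.

**Remark II.1 (Fixed and regular graphs).** On a fixed strongly connected graph, the pole $\mathrm j\omega$ is simple and its first-order shift is purely imaginary. Hence $\gamma=O(\tau^2)$. On a $d$-regular graph with uniform delay, $\chi$ has the factor $s-\mathrm j\omega+d(1-e^{-s\tau})$. If $\omega\tau<1/4$, Rouché's theorem places a zero within $4\omega^2\tau$ of $\mathrm j\omega/(1+d\tau)$. Hence $\gamma\le4\omega^2\tau$, whatever the size and degree. ▽

In general each agent has its own slowed frequency $\omega/(1+\ell_i)$, where $\ell_i=\sum_la_{il}\tau_{il}$ is its *load*. These frequencies lie in an interval of length

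$$\delta=\frac{\omega d\tau}{1+d\tau}\qquad(\delta=\omega\text{ if }d=\infty).$$

We rescale by this length and define

$$
H=\frac1\delta\operatorname{diag}\{1+\ell_i\}^{-1}L,\qquad U=\operatorname{diag}\{U_i\},\qquad U_i=\frac{\omega\ell_i}{\delta(1+\ell_i)}\in[0,1].
$$

The matrix $H$ is a Laplacian, whose weights $h_{il}$ may be unbounded as $\tau\to0$. Put

$$P(\zeta)=\det(\zeta I+H+\mathrm jU),\qquad P_0(\zeta)=\det(\zeta I+H).$$

**Lemma II.1 (Reduction).** Every sequence of networks with $\nu$ agents and $\tau\to0$ has a subsequence along which $U$ converges and $P/P_0(1)$ converges to a nonconstant polynomial $P_\infty$. With $g_\infty=-\max\{\operatorname{Re}\zeta:P_\infty(\zeta)=0\}$, we have

$$g(H+\mathrm jU)\to g_\infty,\qquad \limsup\gamma/\delta\le g_\infty .$$

If $d\tau$ is bounded, then $\gamma/\delta\to g_\infty$.

*Proof.* Put $s=\mathrm j\omega+\delta\zeta$ and $\varepsilon=|s|\tau\le\omega\tau(1+|\zeta|)$. Dividing row $i$ by $\delta(1+\ell_i)$ turns $\chi$ into $\tilde\chi(\zeta)=\det(\operatorname{diag}\{\beta_i\}+H(s))$. Here $H(s)$ is the Laplacian with complex weights $h_{il}e^{-s\tau_{il}}$, and

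$$\beta_i=\frac{\delta\zeta+\sum_la_{il}(1-e^{-s\tau_{il}})}{\delta(1+\ell_i)} .$$

For $\varepsilon\le1$ we have $|e^{-s\tau_{il}}-1|\le2\varepsilon$. Since $|1-e^{-w}-w|\le|w|^2$ for $|w|\le1$, we also have $|\beta_i-\zeta-\mathrm jU_i|\le\varepsilon(1+|\zeta|)$. Comparing the forest expansions of Lemma A.1(i) term by term gives

$$
|\tilde\chi(\zeta)-P(\zeta)|\le3^\nu\varepsilon\,P_0(1+|\zeta|)\quad(\varepsilon\le1),\qquad 
|P(\zeta)-P_0(\zeta)|\le\frac{\nu\,P_0(1+|\zeta|)}{1+|\zeta|}. \tag{4}
$$

The same expansion writes $P/P_0(1)$ as a convex combination of the polynomials $\prod_{i\in J}(\zeta+\mathrm jU_i)$ with $J\ne\emptyset$. This gives the subsequence and shows that $P_\infty$ is nonconstant. Since $P_0(1+|\zeta|)\le(1+|\zeta|)^\nu P_0(1)$, (4) shows that $\tilde\chi/P_0(1)\to P_\infty$ locally uniformly. Hurwitz's theorem yields $\limsup\gamma/\delta\le g_\infty$.

For the other two claims, fix $C>|g_\infty|$. By Hurwitz's theorem it suffices to confine the zeros with $\operatorname{Re}\zeta\ge-C$ to a fixed disc.

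If such a $\zeta$ has large modulus, then $|\arg\zeta|\le\frac\pi2+\frac\pi{2\nu}$. By Lemma A.1(ii), every eigenvalue $\lambda$ of $H$ then satisfies $|\zeta+\lambda|\ge\sin(\frac{\pi}{4\nu})(|\zeta|+|\lambda|)$. Hence

$$|P_0(\zeta)|\ge\Bigl(\tfrac12\sin\tfrac{\pi}{4\nu}\Bigr)^{\nu}P_0(1+|\zeta|). \tag{5}$$

Together with (4), this confines the zeros of $P$.

Now let $d\tau$ be bounded. At a zero of $\tilde\chi$ with $\operatorname{Re}\zeta\ge-C$, Gershgorin's theorem gives $|\delta\zeta+d_i|\le d_ie^{C\delta\tau}$ for some $i$. Therefore

$$|\delta\zeta\tau|^2\le2C(d\tau)(\delta\tau)+(d\tau)^2(e^{2C\delta\tau}-1)\to0 .$$

So $\varepsilon\to0$ uniformly over these zeros, and (4) and (5) confine them too. ∎

Conversely, any mismatch between two frequency levels can be produced by a uniform delay. A slowed node is made of two or more agents that are strongly coupled to each other.

**Lemma II.2 (Realization).** Let $B$ be a Laplacian on $n\ge2$ nodes with weights $b_{mp}$, and let $u\in\{0,1\}^n$. Let $N_m\ge1+u_m$ be integers with $\sum_mN_m\le\nu$. Then

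$$\liminf_{\tau\to0}\Gamma^{\rm dir}_\nu/\delta\ge g(B+\mathrm j\operatorname{diag}u).$$

The same holds for $\Gamma_\nu^{\rm rev}$ if $B$ is reversible. It holds for $\Gamma_\nu^{\rm sym}$ if $N_mb_{mp}=N_pb_{pm}$ and $d\tau\to0$. In each case, networks with all delays equal to $\tau$ suffice.

*Proof.* Suppose first that $d\tau$ is bounded, and put $\eta=\sqrt{\omega\tau}$. Replace node $m$ by a group of $N_m$ agents. For $i$ in group $m$ and $l$ in group $p\ne m$, set

$$a_{il}=\delta(1+d\tau)^{u_m}\,b_{mp}/N_p . \tag{6}$$

If $N_m\ge2$, give each link inside group $m$ the weight $e_m/(N_m-1)$, where $e_m=(1-\eta)d$ if $u_m=1$ and $e_m=\delta/\eta\le\eta d$ if $u_m=0$. The weights (6) are $O(\eta^2d)$, so $d_i\le d$ for small $\tau$.

If $u_m=1$ then $\ell_i=d\tau(1+O(\eta))$, and if $u_m=0$ then $\ell_i=O(\delta\tau/\eta)$. In both cases $U_i\to u_m$ and $(1+d\tau)^{u_m}/(1+\ell_i)\to1$. So on vectors that are constant on groups, $H+\mathrm jU$ acts by a matrix tending to $B+\mathrm j\operatorname{diag}u$.

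Every zero-sum vector supported in one group is an eigenvector, and its eigenvalue has real part at least $e_m/(\delta(1+\ell_i))\to\infty$. Lemma II.1, applied to every subsequence, gives $\gamma/\delta\to g(B+\mathrm j\operatorname{diag}u)$.

If $\rho_mb_{mp}$ is symmetric, the numbers $\rho_m/(N_m(1+d\tau)^{u_m})$ show that the network is reversible. In the symmetric case, omit the factor $(1+d\tau)^{u_m}\to1$ from (6).

For general $d$, use $\min\{d,K/\tau\}$ in its place. This multiplies $\delta$ by at least $K/(1+K)$, and we let $K\to\infty$. ∎

## III. Optimal damping in detuned diffusively coupled networks

We are led to maximize $g(B+\mathrm j\operatorname{diag}u)$ over Laplacians $B$. Very weak coupling dissipates little, and very strong coupling locks the oscillators together, so the optimum lies in between.

### A. Reversible coupling

After symmetrization, the Kahan–Pokrzywa bound (Lemma A.2) gives $g\le\Phi(u)$. That bound ignores the sign pattern of a Laplacian. The next result shows that a Laplacian nevertheless attains it for every $u$.

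**Theorem III.1.** Let $u_1\ge\dots\ge u_n$. The maximum of $g(B+\mathrm j\operatorname{diag}u)$ over reversible Laplacians is $\Phi(u)$. It is attained by

$$b_{mp}=\rho_p\,\frac{u_m-u_p}{t_m-t_p},\qquad \rho_p=\frac{1+t_p^2}{n}. \tag{7}$$

*Proof.* Only attainment remains to be shown. The weights (7) are nonnegative because $t_m$ decreases, and $\rho_mb_{mp}$ is symmetric. Hence $B\mathbb 1=0$ and $\rho'B=0$. Put

$$T=B+\mathrm j\operatorname{diag}u,\qquad Z=\operatorname{diag}t+\mathrm j\mathbb 1\rho' .$$

The commutators $[B,\operatorname{diag}t]$ and $[\operatorname{diag}u,\mathbb 1\rho']$ both have entries $\rho_p(u_m-u_p)$. It follows that $TZ=ZT$.

We claim that $\mathrm j$ is the only eigenvalue of $Z$. Let

$$W(z)=\prod_m(z-t_m)=\tfrac12\bigl((z+\mathrm j)^n+(z-\mathrm j)^n\bigr).$$

Since $(t_m+\mathrm j)^n=-(t_m-\mathrm j)^n$, the derivative of $W$ at $t_m$ equals $\mathrm j(t_m-\mathrm j)^n/\rho_m$. Therefore

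$$\det(zI-Z)=W(z)\Bigl(1-\mathrm j\sum_m\frac{\rho_m}{z-t_m}\Bigr)$$

agrees with $(z-\mathrm j)^n$ at the $n$ points $t_m$. Both are monic of degree $n$, which proves the claim.

The equation $Zf=\mathrm jf$ forces $f$ to be a multiple of the vector with entries $f_m=1/(t_m-\mathrm j)$. Each eigenspace of $T$ is invariant under $Z$ and thus contains this vector. Consequently $T$ has a single eigenvalue $\lambda$.

Finally, $\rho_mf_m=(t_m+\mathrm j)/n$, so $\rho'f=\mathrm j$. Multiplying $Tf=\lambda f$ by $\rho'$ gives $\lambda=\frac1n\sum_mu_m(t_m+\mathrm j)$, whose real part is $\Phi(u)$. ∎

Matrices of divided differences that commute with a diagonal-plus-rank-one matrix are familiar from integrable quantum models [14]. Here the rank-one term is imaginary and is chosen to collapse the spectrum to one point.

**Corollary III.2 (Amplitude death).** Let $\sigma$ be real and $u_1\ge\dots\ge u_n$. The delay-free network $\dot z=(\sigma I+\mathrm j\operatorname{diag}u-B)z$ is exponentially stable for some reversible Laplacian $B$ if and only if $\sigma<\Phi(u)$.

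This follows by complex conjugation. For $n=2$ it is the classical condition $u_1-u_2>2\sigma$ of [7].

### B. Directed coupling

Without reversibility, the optimum grows linearly with the number of nodes.

**Theorem III.3.**

1. Every Laplacian $B$ on $n$ nodes and every $u\in[0,1]^n$ satisfy $g(B+\mathrm j\operatorname{diag}u)\le\frac\pi4(en-1)$.
2. Let $N\ge2$ and $k=3N-2$. There are a Laplacian $B$ on $2k$ nodes and a vector $u$ with $k$ ones and $k$ zeros such that $g(B+\mathrm j\operatorname{diag}u)\ge(N-1)/(2\pi)$.

*Proof.* 1) Put $V=\operatorname{diag}u-\frac12I$ and fix $x>0$. By Gershgorin's theorem, the eigenvalues of $xI+B+zV$ have positive real parts in the strip $|\operatorname{Re}z|<2x$. Hence

$$h(z)=\operatorname{Re}\operatorname{tr}(xI+B+zV)^{-1}$$

is positive and harmonic there. Since $B$ is singular, $h(0)\ge1/x$. Writing $g=g(B+\mathrm j\operatorname{diag}u)$, we also have $h(\mathrm j)\le n/(x+g)$.

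The map $z\mapsto e^{-\mathrm j\pi z/(4x)}$ takes the strip conformally onto the right half-plane, and sends $0$ and $\mathrm j$ to $1$ and $e^{\pi/(4x)}$. Harnack's inequality therefore gives $h(0)\le e^{\pi/(4x)}h(\mathrm j)$. Taking $x=\pi/4$ proves the bound.

2) We build a feedback loop whose parallel paths add up without detuning and largely cancel with it. Let $\kappa=2N-2$, $\beta=4\sin^2\frac{\pi}{2\kappa}$ and $r=\beta^{-1/2}\ge\kappa/\pi$. The polynomial

$$K(x,y)=\frac{x^\kappa+y^\kappa}{(x-y)^2+\beta xy}=\sum_{i=1}^{\kappa-1}\frac{\sin(i\pi/\kappa)}{\sin(\pi/\kappa)}\,x^{i-1}y^{\kappa-1-i}$$

has positive coefficients. Put $w=4xy/\beta$ and $F_0=x^2y^2K$, which is homogeneous of degree $2N$. Define

$$F=\frac{xy}{\beta}(x^\kappa+y^\kappa)\sum_{i=0}^{N-1}w^i+w^NF_0=\sum_{m,p=1}^{k}F_{mp}x^my^p .$$

Its coefficients are nonnegative, and its degree in each variable is $k$. At $x=y=1/r$ we have $w=4$, so

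$$F(1/r,1/r)\ge4^NF_0(1/r,1/r)=F_0(2/r,2/r). \tag{8}$$

On the other hand, if $(x-y)^2=-4x^2y^2$, then $x^\kappa+y^\kappa=\beta xy(1-w)K$. The sum then telescopes, and $F=F_0$.

Let $\epsilon=1/F(1/r,1/r)$. Define a nonnegative matrix $M$ on pairs $(X,Y)\in\mathbb C^k\times\mathbb C^k$ by $M(X,Y)=(\tilde X,\tilde Y)$, where

$$\tilde X_m=X_{m-1},\qquad \tilde Y_p=Y_{p+1}+\epsilon\sum_mF_{mp}X_m,\qquad X_0:=Y_1,\quad Y_{k+1}:=0 .$$

Let $V=\operatorname{diag}\{I_k,-I_k\}$. For $\lambda\ne\pm z$, put $x=1/(\lambda-z)$ and $y=1/(\lambda+z)$. The eigenvalue equations of $M+zV$ give $X_m=x^mY_1$, determine $Y_k,\dots,Y_1$ in turn, and close with $Y_1=\epsilon F(x,y)Y_1$. So $\lambda$ is an eigenvalue exactly when $\epsilon F(x,y)=1$.

For $z=0$ this shows that $r$ is an eigenvalue of $M$, with a positive eigenvector $v$. For $z=\mathrm j$ we have $x-y=2\mathrm jxy$, so $F=F_0$. If $\operatorname{Re}\lambda>r/2$, then $|x|,|y|<2/r$, and (8) gives $|\epsilon F_0(x,y)|<1$. Thus every eigenvalue of $M+\mathrm jV$ has real part at most $r/2$.

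Now take

$$B=\tfrac12\bigl(rI-(\operatorname{diag}v)^{-1}M\operatorname{diag}v\bigr),\qquad \operatorname{diag}u=\tfrac12(I-V).$$

Then $B$ is a Laplacian, and $B+\mathrm j\operatorname{diag}u$ is similar to $\frac12\bigl((r+\mathrm j)I-M-\mathrm jV\bigr)$. Hence $g\ge r/4\ge(N-1)/(2\pi)$. ∎

## IV. Worst-case fragility of harmonic trajectories

### A. Reversible networks

In the delayed network the frequencies cannot be chosen independently of the coupling. An agent is appreciably slowed only if it has a strong link, and that link locks it to a neighbor. Each slowed mode therefore costs an additional agent, which explains the constraint $n+k\le\nu$ in (1).

**Theorem IV.1.** For every $\nu\ge2$,

$$\Gamma_\nu^{\rm rev}(d,\tau)=\bigl(c_\nu+o(1)\bigr)\frac{\omega d\tau}{1+d\tau}\qquad(\tau\to0),$$

uniformly in $d\in(0,\infty]$. The same holds if all delays are required to equal $\tau$.

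*Proof.* The lower bound is trivial for $c_2=0$. For $\nu\ge3$, take $(n,k)$ attaining (1), and let $u$ consist of $k$ ones followed by $n-k$ zeros. Apply Theorem III.1 and Lemma II.2 with $N_m=1+u_m$.

For the upper bound, consider any sequence of reversible networks with $\tau\to0$. We pass to subsequences freely. Since $c_\nu$ is nondecreasing, we may assume that there are exactly $\nu$ agents. By Lemma II.1 it suffices to show that $g_\infty\le c_\nu$.

*The limit problem.* With $\mu_i=\rho_i(1+\ell_i)$, the numbers $w_{il}=\mu_ih_{il}$ are symmetric. Symmetrize $H$ by the coordinates $\xi_i=\sqrt{\mu_i}f_i$, so that

$$\xi'H\xi=\sum_{i<l}w_{il}|f_i-f_l|^2 .$$

Let $U\to U_\infty$ and $R=(I+H)^{-1}\to R_\infty$. Put $\mathcal S=\operatorname{Im}R_\infty$ and $n=\dim\mathcal S$, and let $R_{\mathcal S}$ and $U_{\mathcal S}$ be the compressions of $R_\infty$ and $U_\infty$ to $\mathcal S$. Since $\|R\|=1$, we have $n\ge1$, and $H_{\mathcal S}=R_{\mathcal S}^{-1}-I$ has smallest eigenvalue $0$. From

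$$P(\zeta)/P_0(1)=\det\bigl(I+R((\zeta-1)I+\mathrm jU)\bigr)$$

we obtain $P_\infty(\zeta)=\det R_{\mathcal S}\,\det(\zeta I+H_{\mathcal S}+\mathrm jU_{\mathcal S})$. Lemma A.2 gives $g_\infty\le\Phi(u)$, where $u\in[0,1]^n$ lists the eigenvalues of $U_{\mathcal S}$. If $U_{\mathcal S}$ has rank at most $k$, then $\Phi(u)\le\phi(n,\min\{k,\lfloor n/2\rfloor\})$. It therefore remains to prove

$$\operatorname{rank}U_{\mathcal S}\le\nu-n. \tag{9}$$

*Counting slowed modes.* Let $J=\{i:(U_\infty)_{ii}>0\}$. For $i\in J$, let $\sigma(i)$ maximize $h_{il}$ over $l$. We may take $\sigma$ constant along the sequence. Since $d_i\ge\ell_i/\tau$, we have $\sum_lh_{il}\ge U_i/(\omega\tau)$, and so $h_{i\sigma(i)}\to\infty$.

Partition the agents into the connected components of the graph with edges $\{i,\sigma(i)\}$, $i\in J$. Each component contains an agent $o$ that all its members reach by iterating $\sigma$. The weights $w$ along such a path do not decrease, because

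$$w_{\sigma(i),\sigma(\sigma(i))}\ge w_{\sigma(i),i}=w_{i,\sigma(i)} .$$

The Cauchy–Schwarz inequality along the path from $i\neq o$ to $o$ now gives

$$\mu_i|f_i-f_o|^2\le\frac{\nu}{h_{i\sigma(i)}}\,\xi'H\xi .$$

Let $\Pi$ be the orthogonal projection onto those $\xi$ for which $f$ is constant on components, and let $\Pi\to\Pi_\infty$. We have shown that $\|(I-\Pi)\xi\|^2\le o(1)\,\xi'H\xi$, uniformly in $\xi$. Since $\|RHR\|\le1$, it follows that $(I-\Pi)R\to0$. Hence $\mathcal S\subseteq\operatorname{Im}\Pi_\infty$.

Suppose that $k$ components meet $J$. Each has at least two agents, so $n\le\operatorname{rank}\Pi_\infty\le\nu-k$. Moreover, $U_\infty\Pi$ has rank at most $k$, and so does its limit. Thus $\operatorname{rank}U_{\mathcal S}\le k\le\nu-n$, which is (9). ∎

For $d=\infty$ the worst rate tends to $c_\nu\omega$. Since $e^{\pi c_\nu}$ has order $\nu$, in this limit the slowest mode can lose a factor of order $\nu$ per nominal half-period, and no more.

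Theorem IV.1 fixes $\nu$ before the limit is taken. For symmetric delays and moderate gains, a logarithmic bound holds for all sizes at once.

**Theorem IV.2.** Consider a reversible network of $\nu$ agents with $d_i\le d$, $\tau_{il}=\tau_{li}\le\tau$ and $d\tau\le1/10$. Then, for every $\omega>0$,

$$\gamma\le(4.1+1.2\ln\nu)\,\omega d\tau .$$

*Proof.* Let $C_k^\omega$ have entries $\sqrt{a_{il}a_{li}}\,\tau_{il}^k\,e^{-\mathrm j\omega\tau_{il}}$. The symmetric matrix $C_0^0$ is similar to $[a_{il}]$, so its norm is at most $d$. Entrywise domination gives $\|C_k^\omega\|\le d\tau^k$ and $\|C_k^\omega-C_k^0\|\le\omega d\tau^{k+1}$. Define

$$\Psi_\omega(Z)=-D+\sum_{k\ge0}\frac{(-1)^k}{k!}C_k^\omega Z^k .$$

This map sends the ball $\|Z\|\le3d$ into itself, with Lipschitz constant $q=d\tau e^{3d\tau}\le1.35\,d\tau$. Let $Z_\omega$ be its fixed point. Applying the fixed-point equation to an eigenvector shows that $\chi(\mathrm j\omega+\lambda)=0$ for each $\lambda\in\operatorname{spec}Z_\omega$. Hence $\gamma\le g(-Z_\omega)$.

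On the ball, $\|\Psi_\omega(Z)-\Psi_0(Z)\|\le\omega q$. Therefore $\|Z_\omega-Z_0\|\le\omega q/(1-q)$. The map $\Psi_0$ preserves the condition $Z\sqrt\rho=0$, so $Z_0$ is singular.

The Hermitian matrix

$$S=I+\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}\sum_{m+p=k-1}(Z_0')^mC_k^0Z_0^p$$

satisfies $\|S-I\|\le q$. By telescoping, $SZ_0-Z_0'S=Y-Y'$, where

$$Y=Z_0+\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}C_k^0Z_0^k=C_0^0-D .$$

Since $Y$ is Hermitian, so is $S^{1/2}Z_0S^{-1/2}$. Thus $-Z_\omega$ is similar to a singular Hermitian matrix plus a matrix $E$ with

$$\|E\|\le\frac{\omega q}{1-q}\sqrt{\frac{1+q}{1-q}}\le1.8\,\omega d\tau .$$

The Hermitian part of this sum has smallest eigenvalue at most $\|E\|$, and its skew-Hermitian part has norm at most $\|E\|$. Lemma A.2 and (2) give $\gamma\le\|E\|\bigl(1+\frac2\pi(2+\ln\nu)\bigr)$, which implies the claim. ∎

### B. Directed networks

Rates that require exponentially many agents in a reversible network require only linearly many in a directed one.

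**Theorem IV.3.** For $\nu\ge12$, uniformly in $d\in(0,\infty]$,

$$\frac1{2\pi}\Bigl\lfloor\frac{\nu-3}{9}\Bigr\rfloor\le\liminf_{\tau\to0}\frac{\Gamma_\nu^{\rm dir}}{\delta}\le\limsup_{\tau\to0}\frac{\Gamma_\nu^{\rm dir}}{\delta}\le\frac\pi4(e\nu-1).$$

*Proof.* The upper bound follows from Lemma II.1 and Theorem III.3(1). For the lower bound, apply Lemma II.2 with $N_m=1+u_m$ to the Laplacian of Theorem III.3(2). This uses $3k=9N-6$ agents. ∎

### C. Symmetric and unweighted networks

The extremal networks of Theorem IV.1 use unequal local gains, but the logarithmic growth does not depend on them. To obtain symmetric weights from Lemma II.2 we need integer group sizes. Rounding $\rho$ in (7) would split a highly defective eigenvalue, so we round by rotations that leave the spectrum unchanged. These rotations form a basis of the kind introduced by Soules [15].

**Theorem IV.4.** If $n\ge2$ is even and $\nu\ge16n^2$, then $\liminf\Gamma_\nu^{\rm sym}/(\omega d\tau)\ge\phi(n,n/2)$ as $\tau\to0$ and $d\tau\to0$. Consequently, in this regime all limit points of $\Gamma_\nu^{\rm sym}/(\omega d\tau)$ lie between $\frac1{2\pi}\ln\nu-O(1)$ and $c_\nu$.

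*Proof.* Let $k=n/2$, and let $u$ consist of $k$ ones followed by $k$ zeros. Symmetrize the Laplacian (7) and reverse the order of its last $k$ nodes. The result is

$$\begin{bmatrix}Q&-C\\-C&Q\end{bmatrix},\qquad C_{mp}=\frac1{n\sin((m+p-1)\pi/n)},\qquad Q=\operatorname{diag}\{q_m\},$$

where $q_m=\sum_{p\le k}\rho_p/(t_m+t_p)$ increases with $m$. It annihilates $(v,v)$, where $v_m=4/\sin\vartheta_m\ge4$. The coefficients of $W$ give $\sum_{m\le n}t_m^2=n(n-1)$, so $\|v\|^2=8n^2$.

For $m=1,\dots,k-1$ in turn, apply to coordinates $m$ and $m+1$ of the current vector the rotation

$$G_m:(a,b)\mapsto(a\cos\theta_m-b\sin\theta_m,\ a\sin\theta_m+b\cos\theta_m).$$

Choose $\theta_m\in[0,\pi/2)$ so that the first entry becomes $\sqrt{\lfloor a^2\rfloor}$. All entries remain at least $4$. Also $b\sin\theta_m\le a-\sqrt{\lfloor a^2\rfloor}\le1/8$, so $\sin\theta_m\le1/32$. With $G=G_{k-1}\cdots G_1$, the numbers $N_m=(Gv)_m^2$ are integers. This includes the last one, because their sum is $8n^2$.

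We now check signs. Let $\Pi_m$ project onto the first $m$ coordinates. The rotations $G_1,\dots,G_{m-1}$ commute with $\Pi_m$. The product of the remaining ones fixes the first $m-1$ basis vectors and maps the $m$th to a nonnegative vector. So $G\Pi_mG'$ is entrywise nonnegative. Since

$$Q=q_kI-\sum_{m<k}(q_{m+1}-q_m)\Pi_m,$$

the off-diagonal entries of $GQG'$ are nonpositive.

Next, $|G_{mp}|\le32^{-|m-p|}$ and $G_{mm}\ge1-32^{-2}$, so $\sum_p|(G-I)_{mp}|\,2^{|m-p|}\le1/4$. Adjacent entries of $C$ differ by a factor of at most $2$. Hence

$$|(GCG'-C)_{mp}|\le\bigl((5/4)^2-1\bigr)C_{mp}<C_{mp},$$

and $GCG'$ is entrywise positive.

Conjugation by $\operatorname{diag}\{G,G\}$ leaves $\operatorname{diag}u$ unchanged. It produces a symmetric matrix with nonpositive off-diagonal entries and null vector $(Gv,Gv)$. The diagonal similarity that takes this vector to $\mathbb 1$ yields a Laplacian with $N_mb_{mp}=N_pb_{pm}$, where $N_{k+m}=N_m$, and with $g(B+\mathrm j\operatorname{diag}u)=\phi(n,n/2)$. Lemma II.2 applies with $16n^2$ agents. The last assertion follows from (2) and Theorem IV.1. ∎

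If the number of agents may grow, weights can be dispensed with altogether. The following result concerns exactly the setting of [5, Cor. IV.5], and should be compared with the bound $4\omega^2\tau$ for regular graphs.

**Theorem IV.5.** Fix $\omega>0$ and $\gamma_0>0$. For every sufficiently small $\tau>0$ there is a connected, unweighted, undirected graph with $O(1/\tau)$ agents on which the uniform delay $\tau$ gives $\gamma\ge\gamma_0$. The implied constant depends on $\omega$ and $\gamma_0$.

*Proof.* Let $n$ be even. Put $k_m=4$ for $m\le n/2$ and $k_m=2$ otherwise, and let $u_m=\omega k_m/(1+k_m)$. By (2) we can choose $n$ so that $\Phi(u)=\frac{2\omega}{15}\phi(n,n/2)>\gamma_0$. With the weights (7), set

$$N_m=\lfloor M\rho_m/(1+k_m)\rfloor,\qquad E_{mp}=E_{pm}=\lfloor M\rho_mb_{mp}\rfloor .$$

The Laplacian $B_M$ with weights $E_{mp}/((1+k_m)N_m)$ tends to $B$ as $M\to\infty$. Fix $M$ so large that $g(B_M+\mathrm j\operatorname{diag}u)>\gamma_0$, $N_m\ge5$, $E_{mp}\le N_mN_p$, and $E_{mp}>0$ whenever $b_{mp}>0$.

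Take groups of $N_m$ agents. Let $\mathcal A_1$ be the adjacency matrix of a graph with $E_{mp}$ edges between groups $m$ and $p$ and none inside groups. Let $\mathcal A_2$ describe a connected $k_m$-regular graph on each group. Consider the weights $\mathcal A_1+q\mathcal A_2$, where $q=\lfloor1/\tau\rfloor$. For small $\tau$ we may take $d=5/\tau$, so $\delta=5\omega/6$. On group $m$ we have $\ell_i\to k_m$.

After symmetrization, $\delta(H+\mathrm jU)=T_1+qT_2$, where $T_1$ and $T_2$ converge. The matrix $T_2$, which comes from $\mathcal A_2$, is positive semidefinite. Its kernel corresponds to vectors constant on groups, and its other eigenvalues stay bounded away from zero. The compression of $T_1$ to that kernel tends to a matrix similar to $B_M+\mathrm j\operatorname{diag}u$.

The complementary block of $T_1+qT_2-\lambda I$ has inverse $O(1/q)$, uniformly on each half-plane $\operatorname{Re}\lambda\le C$. Taking the Schur complement gives $g(T_1+qT_2)\to g(B_M+\mathrm j\operatorname{diag}u)$. By Lemma II.1, this weighted network has $\gamma>\gamma_0$ for small $\tau$.

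Finally, consider the connected unweighted graph with adjacency matrix $\mathcal A_1\otimes I_q+\mathcal A_2\otimes\mathbb 1\mathbb 1'$. Its characteristic function is

$$\chi(s)\,\det\bigl((s-\mathrm j\omega)I+D-e^{-s\tau}\mathcal A_1\bigr)^{q-1},$$

where $\chi$ and $D$ belong to the weighted network. Since $d_i\ge2q$ and $\mathcal A_1$ is fixed, the second factor has no zeros in $\operatorname{Re}s\ge-\gamma_0$ for small $\tau$. ∎

### D. Discussion

To first order, the row sums of the dynamic Laplacian at $\mathrm j\omega$ are $\mathrm j\omega\ell_i$. The results above thus measure the cost of violating the equal-row-sum condition of [5]. If all loads are equal, then $U$ is a multiple of the identity, and Lemma II.1 gives $\gamma=o(\delta)$ on any graph. Balancing the loads therefore removes the leading term of the damping, although it does not restore the nominal frequency.

The lower bounds are worst-case statements about asymptotic rates. The networks depend on $\tau$, and the optimum (7) has a defective eigenvalue. For large $\nu$, very small delays and accurate weights may therefore be needed to approach $c_\nu$.

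## V. Numerical examples

### A. Small networks

The first values of (1) are as follows.

| $\nu$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $c_\nu$ | $0$ | $1/2$ | $1/\sqrt3$ | $(1+\sqrt2)/4$ | $1/\sqrt2$ |

For $\nu=4$ the optimum has $n=3$ and $u=(1,0,0)$, and (7) gives

$$B=\frac1{3\sqrt3}\begin{bmatrix}3&-1&-2\\-4&4&0\\-2&0&2\end{bmatrix}.$$

Direct expansion confirms that $B+\mathrm j\operatorname{diag}u$ has the triple eigenvalue $(\sqrt3+\mathrm j)/3$.

### B. A regular and an irregular triangle

Let $\omega=1$, and let all delays equal $0.01$. The triangle with all weights $1/2$ is regular of degree $1$, and its agreement mode gives $\gamma\approx4.9\cdot10^{-5}$.

Now take $a_{12}=a_{21}=1$, $a_{13}=a_{23}=1/200$ and $a_{31}=a_{32}=1/404$, following the pattern of Lemma II.2. The largest degree is $1.005$. With $z=e^{-0.01s}$, the slow poles solve

$$\bigl(s-\mathrm j+1-z+\tfrac1{200}\bigr)\bigl(s-\mathrm j+\tfrac1{202}\bigr)=\frac{z^2}{200\cdot202}.$$

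This gives $\gamma\approx4.6\cdot10^{-3}$, close to $c_3\delta\approx5.0\cdot10^{-3}$ and about $95$ times the regular rate.

## VI. Concluding remarks

Small transmission delays act on a network of identical oscillators as a frequency mismatch determined by the loads. As the delays vanish at fixed network size, the worst resulting damping is asymptotic to $c_\nu\delta$ for reversible networks with $\nu\ge3$, and has order $\nu\delta$ for directed ones. Two constants remain undetermined: the coefficient of $\nu$ in the directed case, and the coefficient of $\ln\nu$ for symmetric weights, which our bounds place between $1/(2\pi)$ and $1/\pi$.

## Appendix: Classical matrix results

**Lemma A.1.** Let $H$ be a Laplacian on $\nu\ge2$ nodes with weights $h_{il}$.

(i) (Matrix-forest theorem [16].) For arbitrary complex weights and numbers $\beta_i$,

$$\det(\operatorname{diag}\{\beta_i\}+H)=\sum_{\mathcal F}\prod_{(i,l)\in\mathcal F}h_{il}\prod_{i\text{ root of }\mathcal F}\beta_i .$$

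Here $\mathcal F$ ranges over the sets of arcs with no directed cycle and at most one arc leaving each node. The roots are the nodes that no arc leaves, and there is always at least one.

(ii) (Dmitriev–Dynkin; see [17].) For nonnegative weights, every nonzero eigenvalue $\lambda$ of $H$ satisfies $|\arg\lambda|\le\frac\pi2-\frac\pi\nu$.

The next lemma is a form of the Kahan–Pokrzywa bound [12], [13]. We include a proof by the triangular truncation method of Gohberg and Krein [18], and claim no novelty for it.

**Lemma A.2.** Let $H$ and $U$ be Hermitian $n\times n$ matrices, and let $u_1\ge\dots\ge u_n$ be the eigenvalues of $U$. Then $g(H+\mathrm jU)\le\lambda_{\min}(H)+\Phi(u)$.

*Proof.* Choose an orthonormal basis in which $H+\mathrm jU$ is upper triangular, with diagonal entries $\lambda_i$. After adjusting phases, a unit eigenvector $v$ of $H$ for $\lambda_{\min}(H)$ has nonnegative coordinates. Triangularity gives $H_{il}=\mathrm j\operatorname{sgn}(l-i)U_{il}$ for $i\ne l$. Hence

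$$g(H+\mathrm jU)\le\sum_iv_i^2\operatorname{Re}\lambda_i=\lambda_{\min}(H)+\operatorname{tr}(UX),\qquad X_{il}=\mathrm j\operatorname{sgn}(l-i)v_iv_l .$$

The matrix $X$ is Hermitian and purely imaginary, so its spectrum is symmetric about $0$. The matrices $X\pm\mathrm jvv'$ are triangular, and a determinant is affine along a rank-one direction. Therefore $\det(xI-X)=\operatorname{Re}\prod_i(x+\mathrm jv_i^2)$ for real $x$. So the positive eigenvalues $x_1>x_2>\cdots$ of $X$ are simple, and by concavity of the arctangent they satisfy

$$\frac{(2m-1)\pi}2=\sum_i\arctan\frac{v_i^2}{x_m}\le n\arctan\frac1{nx_m}.$$

Thus $x_m\le t_m/n$. The trace inequality for Hermitian matrices gives $\operatorname{tr}(UX)\le\sum_m(u_m-u_{n+1-m})x_m\le\Phi(u)$, where the sum runs over the positive eigenvalues. ∎
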